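\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Rmax}{\mathbb{R}_{\max}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\Rel}{\mathcal{R}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\ol}[1]{\overline{#1}}
\DeclareMathOperator{\Ima}{Im}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Safety Control of Max-plus Linear Systems\\ with Interval Uncertainty and Bounded Headways\\ Is Decidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
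\maketitle

\begin{abstract}
The fixed-point iteration for the maximal controlled invariant semimodule of a max-plus linear system need not terminate, so it does not decide whether a given initial state can be kept within a specification forever.
We study this question for systems whose matrix entries vary, independently and at every step, in bounded intervals.
All data are rational, and the input matrix is arbitrary.
The specification is any finitely generated semimodule of pairs of consecutive states that bounds the headway of each event, that is, the time between two successive occurrences.
We prove that (i) the maximal robust controlled invariant semimodule is a union of finitely generated robust controlled invariants, and (ii) membership in it is decidable, with a static state feedback computable for every positive instance.
If the uncertain entries may be coupled, the problem is undecidable.
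\end{abstract}

\noindent\emph{Keywords:} Max-plus algebra, controlled invariance, interval uncertainty, decidability, games

\section{Introduction}

In the geometric approach to control, a specification is enforced by finding a controlled invariant set that contains the initial state.
For max-plus linear systems, which model synchronization in manufacturing and transportation, the natural candidates are finitely generated semimodules.
Their invariance can be checked, and a feedback can be read off their generators.
The obstacle is that the maximal controlled invariant need not be finitely generated, and the iteration that approximates it from outside need not stop \cite{katz}.

For exactly known systems, two classes are well understood.
Katz \cite{katz} proved termination for specifications of finite volume, which allow only finitely many integer states up to translation.
Zorzenon and Raisch \cite{zr} gave strongly polynomial algorithms for fully actuated systems with precedence constraints, by unfolding the constraints into an infinite periodic graph.
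Without full actuation, the inequalities become two-sided, and longest paths give way to games \cite{agg}.
On periodic graphs, such games are close to the one-counter energy games shown decidable in \cite{abdulla}.

Processing and travel times, however, are usually known only up to an interval.
Interval models have been used for controller design by residuation \cite{lhommeau}, and one-step backward reachable sets under disturbances are computed in \cite{liyin}.
To our knowledge, no exact decision procedure is known for state constraints over an infinite horizon once events can drift arbitrarily far apart.
Uncertainty turns the periodic graph into a tree of scenarios.
The corresponding general class of games, pushdown energy games, is undecidable \cite{abdulla}, as is the comparison of max-plus automata \cite{krob,abk}.

This paper shows that independent intervals escape this undecidability.
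Besides rational data, we assume only that the specification bounds the headway of every event.
This is the first requirement in the railway example of \cite{katz}, and it does not bound the time between different events.
We prove that a state which can be kept safe by any causal controller lies in a finitely generated robust controlled invariant semimodule.
Safety from a given initial state is therefore decidable, for arbitrary input matrices and two-sided constraints.
The proof gives no complexity bound.

Section~\ref{se:2} collects the tools, and Section~\ref{se:3} states the problem and the results.
Section~\ref{se:4} proves the main theorem by means of a game in which nature delays one event per step.
Section~\ref{se:5} gives examples, including one showing that independence cannot be dropped, and Section~\ref{se:6} lists open questions.

\subsection*{Notation}

We write $\N=\{1,2,\dots\}$ and $\Rmax=\R\cup\{-\infty\}$.
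Inequalities and minima of vectors are entrywise.
For a vector $x$ and $t\in\R$, the \emph{translate} $x+t$ is obtained by adding $t$ to all entries.
The largest entry of $x$ is $\max x$, and $\supp x=\{i\mid x_i\neq-\infty\}$.
A vector is \emph{real} if it has no entry $-\infty$, and \emph{integer} (\emph{rational}) if all its entries other than $-\infty$ are.

\section{Preliminaries}\label{se:2}

\subsection{Max-plus algebra}

On $\Rmax$, let $a\oplus b=\max(a,b)$ and $a\otimes b=a+b$.
Matrix products, written $Ax$, use these operations.
A \emph{semimodule} is a subset of $\Rmax^n$ closed under $\oplus$ and under max-plus multiplication by scalars.
It is \emph{finitely generated} if it equals $\Ima G=\{G\alpha\mid\alpha\in\Rmax^p\}$ for some matrix $G$.

Finitely generated semimodules are exactly the solution sets of finite systems $Cx\le Dx$.
They are preserved by intersections, linear images and linear preimages, and these operations are effective for rational data (see \cite{bh,gk} and \cite[Remark~1]{katz}).
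We give $\Rmax$ the topology that makes $\exp$ a homeomorphism onto $[0,\infty)$.
Finitely generated semimodules are then closed, and closed sets that are bounded above are compact.

A \emph{rounding} is a nondecreasing map $\psi:\R\to\R$ with $\psi(t+1)=\psi(t)+1$.
We put $\psi(-\infty)=-\infty$ and apply $\psi$ entrywise.
If $G$ is integer, then $\psi(G\alpha)=G\psi(\alpha)$, so every rounding maps $\Ima G$ into itself.

\subsection{Monotone homogeneous maps}

A map $f$ is \emph{monotone} if it preserves $\le$, and \emph{homogeneous} if $f(x+t)=f(x)+t$.
On $\R^N$, such a map is nonexpansive in the sup-norm.
A real vector $v$ with $f(v)\le v+\mu$ is a \emph{$\mu$-supersolution}.
Let $\chi(f)$ be the infimum of the $\mu$ for which one exists.
We use the Collatz--Wielandt theorem of Nussbaum \cite{nussbaum}, in the additive form found in \cite{agg}.

\begin{thm}\label{th:cw}
Let $f:\Rmax^N\to\Rmax^N$ be monotone and homogeneous.
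Suppose that it maps $\R^N$ into itself and commutes with limits of decreasing sequences.
Then $\chi(f)$ is real, and $f(z)\ge z+\chi(f)$ for some $z$ with nonempty support.
\end{thm}

Call $f:\R^N\to\R^N$ \emph{integral} if it is monotone and commutes with all bijective roundings.
Translations are roundings, so integral maps are homogeneous.

\begin{lem}\label{le:farey}
Let $v$ be a $\mu$-supersolution of an integral map $f$ on $\R^N$.
Then there are a fraction $\mu'\le\mu$ with denominator at most $N$ and a $\mu'$-supersolution $w$ with $v\le w\le v+1$.
In particular, $\chi(f)$ is such a fraction, and the infimum defining it is attained.
\end{lem}

\begin{proof}
Each $f_j(v)$ has the form $v_{\pi(j)}+a_j$ with $a_j$ an integer.
Otherwise some bijective rounding would fix $v$ and move $f(v)$.
Let $Q$ be the set of $w\in\R^N$ that satisfy every inequality $w_i-w_j\le a$, with $a$ an integer, that $v$ satisfies.
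For $w\in Q$ and $0<\theta\le1$, the vector $\theta v+(1-\theta)w$ satisfies exactly the same such inequalities as $v$.
It is thus the image of $v$ under a bijective rounding.
By continuity, $f_j(w)=w_{\pi(j)}+a_j$ on $Q$.

The conditions $w\in Q$ and $w_{\pi(j)}+a_j\le w_j+\mu'$ are difference constraints, feasible for $\mu'=\mu$.
By the circuit criterion for such constraints, the least feasible $\mu'$ is an integer divided by the number of arcs involving $\mu'$ in some simple circuit.
Finally, the entries of $w-v$ differ by at most $1$ for $w\in Q$, so a translate of $w$ lies between $v$ and $v+1$.
\end{proof}

\section{Problem statement and solution}\label{se:3}

\subsection{The problem}

Consider the system
\begin{equation}\label{eq:system}
x(k+1)=A(k)x(k)\oplus B(k)u(k),\qquad \ul A\le A(k)\le\ol A,\quad \ul B\le B(k)\le\ol B,
\end{equation}
where $x_i(k)$ is the time of the $k$-th occurrence of event $i\in\{1,\dots,n\}$.
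The four bounding matrices are rational, and each lower bound has its entries $-\infty$ in the same places as the upper bound.
The controller chooses $u(k)$ knowing the past and $x(k)$.
Nature then chooses $A(k)$ and $B(k)$.

The specification is a semimodule $\Sp\subseteq\Rmax^{2n}$ with finitely many rational generators, and we require
\begin{equation}\label{eq:spec}
(\forall k\in\N)\quad (x(k),x(k+1))\in\Sp .
\end{equation}
This covers time windows as well as state constraints $Cx(k)\le Dx(k)$.
We assume \emph{bounded headways}: for some $W\in\N$,
\begin{equation}\label{eq:headway}
(x,y)\in\Sp\ \Longrightarrow\ y\le x+W .
\end{equation}
The problem is to decide, given $x(1)$, whether some controller guarantees \eqref{eq:spec} against all choices of nature.

For $\X\subseteq\Rmax^n$, let $\phi(\X)$ be the set of $x$ for which there is an input $u$ such that every possible next state $y$ satisfies $(x,y)\in\Sp$ and $y\in\X$.
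We call $\X$ \emph{robust controlled invariant}, or just \emph{invariant}, if $\X\subseteq\phi(\X)$.
By linearity, $\phi$ maps semimodules to semimodules, and the semimodule generated by an invariant set is invariant.
Hence the union $\K^*$ of all invariant sets is an invariant semimodule.
It consists of the initial states for which the problem has a solution.

\subsection{Equivalent formulation}\label{su:boxes}

Given $x$ and $u$, put $\ul y=\ul Ax\oplus\ul Bu$ and $\ol y=\ol Ax\oplus\ol Bu$.
Since the rows vary independently, the possible next states form the box $\ul y\le y\le\ol y$.
Let $y^0=\ul y$.
For $d\in\{1,\dots,n\}$, let $y^d$ be $\ul y$ with its $d$-th entry raised to $\ol y_d$.
Every $y$ in the box satisfies
\[
(x,y)=(x,y^0)\oplus\bigoplus_{d\in\supp\ol y}\big((x,y^d)+(y_d-\ol y_d)\big),
\]
so it suffices to test membership in a semimodule on these $n+1$ corners.

Let $\Rel$ be the set of triples $(x,\ul y,\ol y)$ that arise from some $u$ and satisfy $(x,y^d)\in\Sp$ for $d=0,\dots,n$.
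It is a semimodule with finitely many computable rational generators.
If $\Delta$ bounds the widths of the intervals, its elements satisfy
\begin{equation}\label{eq:bounds}
\ul y\le\ol y\le\ul y+\Delta,\qquad \ol y\le x+W .
\end{equation}
For a semimodule $\X$, we have $x\in\phi(\X)$ if and only if some $(x,\ul y,\ol y)\in\Rel$ has $y^0,\dots,y^n\in\X$.
The decreasing iterates $\X_k=\phi^k(\Rmax^n)$ are therefore finitely generated and computable.
Moreover,
\begin{equation}\label{eq:outer}
\K^*=\bigcap_{k\in\N}\X_k .
\end{equation}
Indeed, let $x$ lie in the intersection.
The triples $(x,\ul y,\ol y)\in\Rel$ with corners in $\X_k$ form a decreasing sequence of nonempty compact sets, and a common element shows that the intersection is invariant.
The other inclusion follows from the monotonicity of $\phi$.

\subsection{The solution}

Equation \eqref{eq:outer} gives a finite certificate for every unsafe state.
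Our main theorem gives one for every safe state.

\begin{thm}\label{th:main}
Consider \eqref{eq:system} and \eqref{eq:spec}, with rational data and bounded headways.
Every $x\in\K^*$ belongs to a robust controlled invariant semimodule with finitely many rational generators.
\end{thm}

The proof is in Section~\ref{se:4}.
Decidability follows by running two searches in parallel, as is done for one-counter games in \cite{abdulla}.

\begin{thm}\label{th:decide}
Under the same assumptions, it is decidable whether finitely many given rational initial states all belong to $\K^*$.
If they do, one can compute matrices $G$ and $U$ such that $\Ima G$ contains them and the feedback
\begin{equation}\label{eq:feedback}
u(k)=U\alpha(x(k)),\qquad \alpha_j(x)=\min_{i:\,G_{ij}\ne-\infty}(x_i-G_{ij}),
\end{equation}
guarantees \eqref{eq:spec} from every $x(1)\in\Ima G$.
\end{thm}

\begin{proof}
The first search looks for an $\X_k$ that misses one of the states.
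The second enumerates rational matrices $G$ until $\Ima G$ contains all the states and $\Ima G\subseteq\phi(\Ima G)$.
By \eqref{eq:outer} and Theorem~\ref{th:main}, exactly one search stops.

In the second case, discard the columns of $G$ with empty support.
For each remaining column $g$, compute an input witnessing $g\in\phi(\Ima G)$ by solving a two-sided system, and take it as the corresponding column of $U$.
Every $x\in\Ima G$ equals $G\alpha(x)$.
By linearity, \eqref{eq:feedback} meets the specification and keeps the state in $\Ima G$.
\end{proof}

\begin{rem}
Under full actuation, where $B(k)$ is the identity, the controller can hide the uncertainty by choosing $u(k)\ge\ol Ax(k)$, and nature can always choose $\ol A$.
For precedence constraints, the problem is then the one solved in \cite{zr}, with matrix $\ol A$.
Uncertainty matters when some events cannot be delayed at will.
\end{rem}

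\section{Game interpretation}\label{se:4}

\subsection{Games with a ceiling}

A vector $x$ lies in a semimodule if, for each $c\in\supp x$, some element lies below $x$ and agrees with it at $c$.
This suggests a game in which the controller answers for one marked coordinate at a time.
For the sake of an induction, we add a ceiling and a set of exits.

A \emph{game} $(\Rel,\lambda,\Ex)$ consists of:
\begin{itemize}
\item a semimodule $\Rel\subseteq\Rmax^{3n}$ with finitely many rational generators, satisfying \eqref{eq:bounds} for some $\Delta,W\in\N$;
\item a rational \emph{slope} $\lambda$;
\item a finite set $\Ex$ of \emph{exits} $(g,c)$, where $g\in\Rmax^n$ is rational and $c\in\supp g$.
\end{itemize}
A \emph{position} is a triple $(x,c,h)$ with $x\in\Rmax^n$, \emph{mark} $c\in\supp x$ and real \emph{ceiling} $h\ge x_c$.
Translations and roundings act on both $x$ and $h$.
The position \emph{dominates} $(x',c,h')$ if $x\ge x'$, $x_c=x'_c$ and $h\ge h'$.
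It \emph{covers} a position if it dominates a translate of it.
It is \emph{terminal} if $x\ge g+(x_c-g_c)$ for some exit $(g,c)$.

A \emph{move} at $(x,c,h)$ is a triple $(z,\ul y,\ol y)\in\Rel$ with $z\le x$, $z_c=x_c$ and $\max\ol y\le h+\lambda$.
Its \emph{successors} are the positions $(y^d,d,h+\lambda)$ with $d\in\supp\ol y$.
A set $P$ of positions is \emph{self-sustaining} if every nonterminal member has a move whose successors all cover members of $P$.
A position is \emph{winning} if it covers a member of a self-sustaining set, and \emph{finitely winning} if this set can be chosen finite.

\begin{prop}\label{pr:game}
In every game, every winning position is finitely winning.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{th:main} from Proposition~\ref{pr:game}]
Take the game $(\Rel,W,\emptyset)$, with $\Rel$ as in Section~\ref{su:boxes}.
The positions $(x,c,h)$ with $x\in\K^*$ and $h\ge\max x$ form a self-sustaining set.
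Given $x\in\K^*$, there is thus a finite self-sustaining set $P$ such that each $(x,c,\max x)$ covers a member of $P$.
Fix a suitable move for each member.
Let $Z$ be the set of first components of these moves, and let $\X$ be the semimodule generated by $Z$.

If $(y,d,h)$ covers a member of $P$, then a translate of a vector of $Z$ lies below $y$ and agrees with it at $d$.
Hence $x\in\X$.
Now let $y$ lie in the box of a chosen move, and let $d\in\supp y$.
The translate that works for $y^d$, lowered by $\ol y_d-y_d$, lies below $y$ and agrees with it at $d$.
Hence $y\in\X$, and $\X$ is invariant.

To obtain rational generators, rescale so that $\Rel$ has integer generators.
The finitely many vectors $\lfloor z+t\rfloor$, with $z\in Z$ and $0\le t<1$, generate a semimodule $\X'$.
It contains $\X$, because $z=\bigoplus_{c\in\supp z}(\lfloor z-z_c\rfloor+z_c)$.
It also contains $\lfloor y+t\rfloor$ for all $y\in\X$.
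Rounding the chosen moves therefore shows that $\X'$ is invariant.
\end{proof}

\subsection{Optimal plays}\label{su:optimal}

Fix a game.
A position that is a limit of winning positions is winning.
Indeed, a limit of terminal positions is terminal.
Otherwise, moves with winning successors converge along a subsequence, by compactness, and the successors of the limit move are limits of winning positions.
So these limits form a self-sustaining set.

Call $(z,\ul y,\ol y)\in\Rel$ \emph{admissible} at $(x,h)$ if $z\le x$, $\max\ol y\le h+\lambda$, and all $(y^d,d,h+\lambda)$ with $d\in\supp\ol y$ are winning.
The admissible triples form a nonempty compact set.
It is closed under $\oplus$, since each successor of a sum dominates a successor of one summand.
There is thus a greatest admissible triple, and we denote its component $\ul y$ by $F(x,h)$.
If $(x,c,h)$ is winning and nonterminal, this triple is a move at $(x,c,h)$.
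The map $F$ is monotone and homogeneous in $(x,h)$.
By compactness, it commutes with decreasing limits in which $h$ stays bounded.

The vectors $b$ with $F(b,0)\ge b+\lambda$ are closed under $\oplus$ and under downward translation.
Let $T$ be the largest support of such a vector.
We call $T$ the set of \emph{tied} coordinates, since they can keep pace with the ceiling.

Subtracting $\lambda$ from $\ul y$ and $\ol y$ in every triple, and then rescaling time, gives an equivalent game with the same $T$.
\emph{We assume from now on that $\lambda=0$ and that the generators and exits are integer}, with $W$ and $\Delta$ adjusted.
Roundings then preserve moves, domination and terminal positions, and hence winning positions.
This has four consequences:
\begin{itemize}
\item $F$ commutes with bijective roundings.
\item The greatest admissible triple at an integer $(x,h)$ is integer (round up).
\item The least winning ceiling for an integer $(x,c)$ is an integer (round down).
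\item Every winning position covers an integer winning position (apply $t\mapsto\lfloor t-x_c\rfloor$).
\end{itemize}

Let $\rho\in\N$ bound the difference between any two finite entries of a generator of $\Rel$ or of an exit.
The \emph{truncation} of $(x,c,h)$ is obtained by replacing each $x_i$ with $\min(x_i,h+\rho)$.
Truncation preserves terminal positions.
It also preserves $F$ and the pairs $(\ul y,\ol y)$ available as moves.
To see this, write a triple as a sum of translated generators, and delete the terms whose last two components have empty support.
In the case of a move, keep one term attaining $z_c$.
All remaining entries are at most $h+\rho$.

Suppose that $F$ maps real vectors to real vectors.
An \emph{optimal play} is a finite sequence of positions $(x(k),c_k,h(k))$ built as follows.
It starts with an integer real vector, and each $h(k)$ is the least winning ceiling for $(x(k),c_k)$.
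At a nonterminal position, the greatest admissible triple is played, any successor is chosen, and its ceiling is lowered to the least winning value.
Thus $h(k)$ is nonincreasing, and $x(k+1)$ equals $F(x(k),h(k))$, except that the marked entry may be larger by at most $\Delta$.

In an optimal play there are no $k<k'$ with
\begin{equation}\label{eq:pair}
c_k=c_{k'}=c,\qquad t:=x_c(k')-x_c(k)>0,\qquad x(k')\le x(k)+t .
\end{equation}
Otherwise $(x(k),c,h(k')-t)$ would cover the position at time $k'$, against the minimality of $h(k)$.

\subsection{Bounded rises}

The ceiling bounds the coordinates from above, but one of them might sink very far and then climb back.
The key lemma excludes this.

\begin{lem}\label{le:rise}
Fix finitely many starting positions.
There is a constant $C$ such that $x(k')\le x(k)+C$ for all $k\le k'$ in all optimal plays from these positions.
\end{lem}

\begin{proof}
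Put $X(k)=(x(k),h(k))$ and $\hat F(x,h)=(F(x,h),h)$.
The map $\hat F$ is integral on $\R^{n+1}$.
For $\mu\ge0$, let
\[
\dist_\mu(X)=\inf\{t\mid X\le V\le X+t\text{ for some $\mu$-supersolution $V$ of }\hat F\}.
\]
This is finite, because constant vectors are supersolutions.
Applying $\hat F$ and lowering the last coordinate both preserve supersolutions, so
\begin{equation}\label{eq:slow}
\dist_\mu(X(k+1))\le\dist_\mu(X(k))+\Delta .
\end{equation}

List the fractions in $[0,W]$ with denominator at most $n+1$.
For $M$ in this list, put $\xi(k)=X(k)-Mk$.
An \emph{$M$-rise} is a difference $\xi_i(k')-\xi_i(k)$ with $k\le k'$.
We prove two claims, in which bounds are uniform over all the plays considered.
\begin{enumerate}
\item[(a)] If $\dist_M$ is bounded, then the $M$-rises are bounded above.
\item[(b)] If $M>0$ and the $M$-rises are bounded above, then $\dist_\mu$ is bounded, where $\mu$ precedes $M$ in the list.
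\end{enumerate}
Since $\dist_W=0$, descending the list to $M=0$ proves the lemma.

Both claims are proved by contradiction in an ultrapower of $\R$.
There, an unbounded quantity takes an infinite value on some play of possibly infinite length, and all first-order properties of plays, including the absence of \eqref{eq:pair}, remain valid.
Within this proof, \emph{finite} means bounded in absolute value by an ordinary integer.

\smallskip
\emph{Proof of (a).}
Among all time intervals of plays that contain an infinite rise, choose one on which as many coordinates of $\xi$ as possible have finite oscillation.
Shrink it to an interval $[a,a']$ on which some $\xi_j$ is minimal at $a$ and $\xi_j(a')-\xi_j(a)$ is infinite.
Let $J$ be the set of $k\in[a,a']$ such that $\xi_j$ has finite oscillation on $[a,k]$.
By our choice, no infinite rise occurs within $J$.
One step raises $\xi_j$ by at most $W$, so $\xi_j-\xi_j(a)$ takes arbitrarily large finite values on $J$.

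Say that a coordinate \emph{falls} if, after every point of $J$, it has an infinite decrease within $J$.
Choose $k_0\in J$ after which all other coordinates change only by finite amounts within $J$.
Take an $M$-supersolution $V$ with $\xi(k_0)\le V\le\xi(k_0)+C_0$, where $C_0$ is finite, and let $r(k)=\max(\xi(k)-V)$.
Every unmarked entry of $\xi(k+1)-V$ is at most $r(k)$.
Hence, whenever $r$ increases, its new value is attained at the mark.

For $l\in\N$, let $k_l$ be the first time after $k_0$ with $r\ge l$.
These times lie in $J$, and they are cofinal in $J$ because its rises are finite.
Pass to a subsequence on which the mark is a fixed $c$ and $r$ increases strictly.
For each coordinate $i$ that does not fall,
\[
\big(X_i(k_l)-X_c(k_l)\big)-\big(X_i(k_0)-X_c(k_0)\big)
\]
is an ordinary integer, at most $C_0$.
On a further subsequence, all these integers are nonincreasing in $l$.
Take two of the remaining times, so far apart that each falling coordinate has an infinite decrease between them.
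Its net change is then negative and infinite.
Since $M\ge0$, the two times satisfy \eqref{eq:pair}, a contradiction.

\smallskip
\emph{Proof of (b).}
Let $\varepsilon=M-\mu$.
Take a play that ends, at a time we call $0$, with an infinite value $D$ of $\dist_\mu$, no earlier value being larger.
By \eqref{eq:slow}, the play is defined at all ordinary negative times.
Only these times and $0$ are used below.

Call a coordinate \emph{steady} if, on all sufficiently negative times, the oscillation of $\xi_i$ has a finite bound.
Rises are bounded, so every other coordinate has the following property: for each time $k$ and finite $t$, we have $\xi_i(a)\ge\xi_i(k)+t$ for all sufficiently negative $a$.

Only finitely many marks are steady.
Otherwise, infinitely many times would have the same steady mark and the same values of $\xi$ on all steady coordinates.
Since $M>0$, two such times far enough apart would satisfy \eqref{eq:pair}.

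Move time $0$ back by a finite amount.
For some finite $C_0$, we may then assume that no mark is steady, that $C_0$ bounds all rises and the oscillation of all steady coordinates, and that
\begin{equation}\label{eq:record}
\dist_\mu(X(0))\ge D-C_0 .
\end{equation}
Fix $\ell\in\N$ with $\xi_i(0)\le\xi_i(-\ell)-1$ for all nonsteady $i$.
Let $\gamma\in\N$ be arbitrary.

We first find a $\mu$-supersolution $V$ with
\begin{equation}\label{eq:V}
V\ge\xi(-\ell),\qquad V_i\le\xi_i(-\ell)+D-\gamma\quad\text{for all steady }i .
\end{equation}
Take $s\in\N$ with $\varepsilon s\ge\gamma+2C_0+1$.
Choose $a<-\ell-s$ such that $\xi_i(a)\ge\xi_i(k)+\varepsilon s$ for all nonsteady $i$ and all $k\in[-\ell-s,-\ell]$.
Let $V^0$ be a $\mu$-supersolution with $\xi(a)\le V^0\le\xi(a)+D+1$.
Then
\[
\xi(-\ell-s+l)\le V^0+C_0-\varepsilon l\qquad(0\le l\le s).
\]
For $l=0$, this is the bound on rises.
The induction step follows from $\hat F(V^0)-M\le V^0-\varepsilon$ at unmarked entries, and from the choice of $a$ at the mark.
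So $V=V^0+C_0-\varepsilon s$ satisfies \eqref{eq:V}.

Next we improve $V$ on the other coordinates.
Let $f_k$ be the map $\hat F-M$ followed by lowering the last coordinate by $h(k)-h(k+1)$.
It is monotone and homogeneous, and $f_k(\xi(k))\le\xi(k+1)\le f_k(\xi(k))+\Delta$.
Define
\[
Z^0=\min\big(V,\ \xi(-\ell)+D-\gamma\big),\qquad Z^{l+1}=f_{-\ell+l}(Z^l)\quad(0\le l<\ell).
\]
By induction,
\begin{equation}\label{eq:Z}
\xi(-\ell+l)-l\Delta\le Z^l\le\xi(-\ell+l)+D-\gamma,\qquad Z^l\le V-\varepsilon l .
\end{equation}
Hence $Z^\ell\le Z^0-\delta$, where $\delta=\min(1,\varepsilon)$.
On steady coordinates this holds because $Z^0_i=V_i$, and on the others by the choice of $\ell$.

Put $V'=\min_{1\le l\le\ell}(Z^l+\delta l/\ell)$.
On the first $n$ coordinates, $\hat F(Z^l)-M=Z^{l+1}$ for $l<\ell$, and $\hat F(Z^\ell)-M\le Z^1-\delta$.
Therefore $\hat F(V')\le V'+M-\delta/\ell$ on these coordinates.
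The same holds on the last one, since $\delta\le M$.
By \eqref{eq:Z},
\[
\xi(0)-C_0-\ell\Delta\le V'\le\xi(0)+D-\gamma+1 .
\]
As $M-\delta/\ell<M$, Lemma~\ref{le:farey} gives a $\mu$-supersolution between $V'$ and $V'+1$.
Thus $\dist_\mu(X(0))\le D-\gamma+C_0+\ell\Delta+2$.
Neither $C_0$ nor $\ell$ depends on $\gamma$, so a large $\gamma$ contradicts \eqref{eq:record}.
\end{proof}

\subsection{Main result}

We now prove Proposition~\ref{pr:game}.
Finitely many positions will account for all moments at which the mark is near the ceiling.
Between such moments, the play follows a game with a smaller slope and more tied coordinates.

\begin{proof}[Proof of Proposition~\ref{pr:game}]
We use induction on $n$ and, for fixed $n$, on $n-|T|$.
For $n=0$ there are no positions.
By \eqref{eq:bounds}, supports never grow.
A winning position with an entry $-\infty$ thus belongs to the game restricted to its support, and is finitely winning by induction.

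Let $p_0$ be an integer winning position with a real vector.
The support of $F(x,h)$ is the same for all real $(x,h)$.
If it is not full, then $p_0$ is terminal or has a move with finitely winning successors, and we are done.
So assume that $F$ maps real vectors to real vectors.
Fix $b$ with support $T$ and $F(b,0)\ge b$, and let $T^c$ be the complement of $T$.

\smallskip
\emph{Step 1: the next slope.}
Suppose that $T^c\neq\emptyset$.
For $H\in\N$ and $z\in\Rmax^{T^c}$ with nonempty support, extend $z$ to a vector $x$ by the value $\max z+H$ on $T$.
Let $\Phi_H(z)$ be the restriction of $F(x,\max z+H)$ to $T^c$, and let $\Phi_H$ fix the vector with empty support.
The map $\Phi_H$ satisfies the hypotheses of Theorem~\ref{th:cw} and is integral on real vectors.
The numbers $\chi(\Phi_H)$ are nondecreasing in $H$, at most $W$, and have denominators at most $n$.
They are therefore equal to some $\lambda'$ for all large $H$.

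For one such $H$, take $z$ with nonempty support and $\Phi_H(z)\ge z+\lambda'$.
Let $b'$ equal $z$ on $T^c$ and $b+t$ on $T$.
For large $t$, monotonicity gives
\begin{equation}\label{eq:bprime}
F(b',t)\ge b'+\min(\lambda',0).
\end{equation}
The support of $b'$ is larger than $T$, so $\lambda'<0$.

For each successor of the greatest admissible triple at $(b',t)$, choose an integer winning position that it covers.
Let $P_0$ consist of these positions and $p_0$.
If $T^c=\emptyset$, let $P_0=\{p_0\}$.
Lower all ceilings in $P_0$ to their least winning values.

A position is \emph{reached} if it lies on an optimal play from a member of $P_0$ with a real vector.
Let $C\in\N$ be given by Lemma~\ref{le:rise} for these plays.
Translate $b$ downward so that $x\ge b+h$ at their starting positions.
Since $F(b+h,h)\ge b+h$, all reached positions satisfy
\begin{equation}\label{eq:tied}
x\ge b+h .
\end{equation}
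Let $\beta\in\N$ bound $|b_i|$ for $i\in T$.

\smallskip
\emph{Step 2: the ceiling follows the untied coordinates.}
For a reached position $(x,c,h)$ with $c\in T^c$, let $m=\max_{i\in T^c}x_i$.
We claim that
\begin{equation}\label{eq:follow}
h\le h_1:=m+C+\rho+\beta .
\end{equation}
Consider this position and all later positions $(x',c',h')$ of optimal plays through it that have $c'\in T^c$.
Their entries on $T^c$ are at most $m+C$.
In each of them, replace the entries on $T$ by those of $b+h_1$, and the ceiling by $h_1$.
Call the resulting set $Q$.
We show that $Q$, together with all winning positions, is self-sustaining.

Since $b+h_1\ge m+C+\rho$ on $T$, terminal positions remain terminal.
At a nonterminal position, write the optimal move as a sum of translated generators, and keep the terms that have a finite entry indexed by $T^c$.
This leaves the move unchanged on $T^c$, where its entries are at most $m+C$ by Lemma~\ref{le:rise}.
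All remaining entries are therefore at most $m+C+\rho$.
Add the greatest admissible triple at $(b+h_1,h_1)$, which is supported on $T$ and has $\ul y\ge b+h_1$.
The sum is a move at the modified position.
Its successors with mark in $T$ dominate successors of the added triple, so they are winning.
Those with mark in $T^c$ dominate members of $Q$.

Thus all members of $Q$ are winning.
If $h_1<h$, then \eqref{eq:tied} shows that $(x,c,h_1)$ dominates one of them, against the minimality of $h$.
This proves \eqref{eq:follow}.

If $T^c\ne\emptyset$, choose $H\ge C+2\rho+\beta$ with $\chi(\Phi_H)=\lambda'$.
By Lemma~\ref{le:farey}, $\Phi_H$ has a $\lambda'$-supersolution $v$.
Fix an integer $L\ge H+\max v-\min v$.
If $T^c=\emptyset$, let $L=\beta$.
Call a reached position \emph{shallow} if $h\le x_c+L$, and \emph{deep} otherwise.
Terminal reached positions have $h=x_c$ and are shallow.
By \eqref{eq:tied}, deep positions have their mark in $T^c$.

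\smallskip
\emph{Step 3: shallow positions.}
Truncate each shallow position and translate it so that $x_c=0$.
The results are integer winning positions with $0\le h\le L$ and $\max x\le L+\rho$.
Their closure is compact and consists of winning positions.
Each point of the closure is dominated by all points in a neighborhood of it, because its finite entries are locally constant.
So finitely many points of the closure suffice for every shallow position to cover one of them.

Let $P_1$ consist of these points and the members of $P_0$.
A member of $P_1$ with an entry $-\infty$ is finitely winning.
Every other member is, up to translation and truncation, a reached position, because points with a real vector are isolated.

\smallskip
\emph{Step 4: deep positions.}
Let $p$ be a nonterminal member of $P_1$ with a real vector, and let $h_p$ be its ceiling.
Follow the optimal plays from $p$, starting at time $0$, and stop each at its first shallow position after the start.
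If $T^c=\emptyset$, all of them stop at time $1$.
Then $P_1$, together with finite self-sustaining sets for its members with an entry $-\infty$, is self-sustaining, and we are done.

Otherwise, let $m(k)=\max_{i\in T^c}x_i(k)$ and $r(k)=\max_{i\in T^c}(x_i(k)-v_i)$.
At a deep position, \eqref{eq:follow} gives $h+\rho\le m+H$, which has two consequences.
First, by truncation, $F(x,h)$ is bounded on $T^c$ by $\Phi_H(x|_{T^c})$, and hence by $v+r+\lambda'$.
Second, $x_c<m+H-L$, so the maximum defining $r$ is not attained at the mark.
It follows that $r(k+1)\le r(k)+\lambda'$ for consecutive deep positions.
Hence there is a constant $K$ such that, before the play stops,
\begin{equation}\label{eq:descent}
h(k)\le K+k\lambda'\qquad(k\ge1).
\end{equation}

Consider the game $\Gamma'$ with the same $\Rel$, slope $\lambda'$, and exits $\Ex\cup\{(g,c)\mid(g,c,h)\in P_1\}$.
In $\Gamma'$, all successors of the triple used in \eqref{eq:bprime} are terminal.
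So every coordinate in $\supp b'$ is tied in $\Gamma'$, and the induction hypothesis applies to $\Gamma'$.

Give each deep position at time $k$ the ceiling $K+(k-1)\lambda'$.
By \eqref{eq:descent}, the optimal moves are then moves of $\Gamma'$, and shallow positions are terminal in $\Gamma'$.
These deep positions are therefore winning in $\Gamma'$, and hence finitely winning there.

Let $\Lambda$ be the largest value of $h-g_c$ over $(g,c,h)\in P_1$.
Since $\lambda'<0$, we can choose $N$ with $K+(N-1)\lambda'+\Lambda\le h_p$.
Only finitely many deep positions occur at time $N$.
Take a finite self-sustaining set of $\Gamma'$ that accounts for all of them, and raise its ceilings by $\Lambda$.
A member that is terminal in $\Gamma'$ is now either terminal in the original game or covers a member of $P_1$, and in the latter case we discard it.
Every other member keeps its move, because $\lambda'<0$.
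Add the deep positions at times $1,\dots,N-1$, with ceiling $h_p$, and call the resulting finite set $P(p)$.

In the original game, $p$ and each nonterminal member of $P(p)$ have a move whose successors cover members of $P(p)\cup P_1$.
Take the union of $P_1$, all sets $P(p)$, and finite self-sustaining sets for the members of $P_1$ with an entry $-\infty$.
This union is finite and self-sustaining, and $p_0$ covers one of its members.
\end{proof}

\section{Examples}\label{se:5}

\begin{exmp}
Two machines run without control, $x_i(k+1)=a_i(k)+x_i(k)$ with $a_i(k)\in[1,3]$ for $i=1,2$.
An assembly step $x_3(k+1)=u(k)$ must satisfy
\[
x_1\oplus x_2\le x_3\le(x_1\oplus x_2)+\gamma
\]
at every step, and all headways must be at most $3$.
If the durations were known in advance, $\gamma=0$ would be feasible.
Under uncertainty, the increment of $x_1\oplus x_2$ ranges over $[1,3]$, so $\K^*$ contains a real vector if and only if $\gamma\ge2$.
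In that case, $u=(x_1\oplus x_2)+3$ keeps the state in the image of
\[
G=\begin{bmatrix}0&0&-\infty&-\infty\\ -\infty&-\infty&0&0\\ 0&\gamma&0&\gamma\end{bmatrix}.
\]
Nature can drive $x_1-x_2$ arbitrarily far in either direction.
Hence no invariant semimodule of finite volume contains a real vector.
\end{exmp}

\begin{exmp}
Theorem~\ref{th:main} cannot be strengthened to finite generation of $\K^*$.
Let three uncontrolled events have increments in $\{1\}$, $[4,5]$ and $[2,3]$, respectively.
Require $x_3\le x_1\oplus x_2$ and headways of at most $5$.
Then
\[
\K^*=\{x\mid x_3+3k\le\max(x_1+k,\ x_2+4k)\text{ for all integers }k\ge0\}.
\]
For each integer $t\ge0$, the vector $g_t=(2t,-t-1,0)$ is minimal among the elements with $x_3=0$.
Every generating set therefore contains a translate of each $g_t$, and the sequence $\X_k$ never becomes constant.
Nevertheless, $g_t$ lies in the invariant semimodule generated by $g_0,\dots,g_t$, $(-\infty,0,0)$, $(0,-\infty,-\infty)$ and $(-\infty,0,-\infty)$.
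\end{exmp}

\begin{exmp}
If $A(k)$ ranges over a finite set of matrices with a common support, rather than over a box, the problem is undecidable even with bounded headways.
We adapt the error-detection idea used for weighted automata in \cite{abk}.

Take a two-counter machine in which each transition $\tau$ increments, decrements or zero-tests a counter, and a dummy transition $\tau_0$ enters the initial location.
The state has entries $r$, $a_i$, $b_i$, $s_\tau$, $s'_\tau$ and $p$, all initially $0$ except $s_{\tau_0}=1$.
The matrix $A_\tau$ keeps $r$, adds the effect of $\tau$ on counter $i$ to $a_i$, and subtracts it from $b_i$.
It copies each $s_\sigma$ to $s'_\sigma$, and sets $s_\tau=r+1$ and $s_\sigma=r$ for $\sigma\ne\tau$.
Finally, $p(k+1)=u(k)$.

Let $e(x)$ be the maximum of the terms $b_i$, the terms $\min(s_\tau,a_i)$ where $\tau$ zero-tests counter $i$, and the terms $\min(s'_\sigma,s_\tau)$ where $\tau$ cannot follow $\sigma$.
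Then $e\le0$ as long as nature describes a run of the machine, and $e\ge1$ at its first error.
Require
\[
p(k+1)\le p(k)\oplus e(x(k)),\qquad x(k+1)\le x(k)+1,
\]
and $s'_\tau\le p$ for every halting transition $\tau$.
By distributivity, these are finitely many two-sided max-plus inequalities.
The controller may raise $p$ to $1$ exactly when an error has occurred, and must do so after a halting transition.
The initial state is thus safe if and only if the machine does not halt.
\end{exmp}

\section{Conclusions}\label{se:6}

For max-plus linear systems with independent interval uncertainty, rational data and bounded headways, finitely generated invariants account for all safe initial states.
Safety from a given state is therefore decidable, and the static feedback \eqref{eq:feedback} succeeds whenever any causal controller does.

Three questions remain open.
The first is the complexity of the problem, since our proof does not bound the number of generators.
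The second is whether assumption \eqref{eq:headway} can be removed.
The third concerns free initial conditions: Theorem~\ref{th:decide} makes the existence of a real vector in $\K^*$ semi-decidable, but we have not shown it to be decidable, nor given a finite description of the whole of $\K^*$.

\end{document}
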